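# A Short Proof of the Allen–Arkolakis–Li Theorem on Network Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allen, Arkolakis, and Li relate the uniqueness of equilibrium in network models with positive, differentiable interactions to the spectral radius of a matrix of elasticity bounds. We prove all parts of their theorem from one observation: a sum of real numbers can be made to vanish with positive weights exactly when the numbers are all zero or take both signs. One direction gives the uniqueness and convergence statements, and the other constructs the networks with multiple equilibria. Beyond elementary calculus, we quote only the growth rate of the powers of a matrix. With $H$ types of interaction and constant elasticities, the construction needs $2H$ agents instead of $2H+1$, and no smaller number works for every elasticity matrix.

## 1 Introduction

Quantitative models of trade, cities, and production often have thousands of unknowns. Those who use them need to know when the equilibrium is unique and when iteration will find it. Allen, Arkolakis, and Li (2020, 2024), henceforth AAL, address both questions for systems of $N$ agents and $H$ types of interaction:

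$$x_{ih}=\sum_{j=1}^N f_{ijh}(x_{j1},\dots,x_{jH}), \tag{1}$$

where the unknowns $x_{ih}$ are positive and each $f_{ijh}:\mathbb R^H_{++}\to\mathbb R_{++}$ is differentiable. Their answer depends on the spectral radius $\rho(\mathbf A)$ of an $H\times H$ matrix that bounds the elasticities of the $f_{ijh}$.

This note gives a shorter, self-contained proof of their theorem. The idea is to compare two candidate equilibria one summand at a time. The ratio of two positive sums lies between the smallest and the largest ratio of their terms, strictly so unless those ratios agree. Conversely, any value strictly in between can be produced by choosing the weights. The first statement yields the sufficient conditions, and the second shows that they cannot be relaxed.

To see what is saved, consider the two existing strategies. The first is AAL's own.[^1] They prove a fixed point theorem on products of metric spaces and verify its hypothesis by differentiating the whole system. At spectral radius one they add the Collatz–Wielandt formula and a distance minimized over rescalings. For multiplicity they use a Perron–Frobenius eigenvector, a partition of the agents, and an adjustment of the coefficients. We need no abstract fixed point theorem, Jacobian of the system, or minimized distance. The one fact about nonnegative matrices that remains is proved in a few lines, and the coefficients are given by a formula.

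The second strategy uses contraction in Hilbert's projective metric, following Birkhoff (1957). Gautier and Tudisco (2019) and Gautier, Tudisco, and Hein (2019) develop it for multilinear and multi-homogeneous maps. Cao and Wang (2026) apply it to the universal gravity model and obtain conditions that depend on geography, which we do not attempt. This route suits constant elasticities, but its strict contraction at spectral radius one comes from the Birkhoff–Hopf theorem, and it does not construct multiple equilibria. A related uniqueness theorem of Bifulco, Glück, Krebs, and Kukharskyy (2022) requires irreducibility, scaling, and sign conditions that AAL do not impose.

Our ingredients have precedents. The iteration argument is the classical one behind the theorem of Perov (1964). Comparing the largest and smallest ratios of two solutions is also classical. We recall its use for constant elasticities in Allen, Arkolakis, and Takahashi (2020) and in AAL's earlier draft, *On the Existence and Uniqueness of Trade Equilibria*. Eliminating positive coefficients in favor of sign conditions is standard for generalized polynomial systems (Müller et al., 2016). The sign pattern of the second equilibrium is AAL's. Our contribution is to reduce the whole theorem to one comparison and its converse, and to find the sharp number of agents.

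Section 2 states a lemma and the theorem, followed by three remarks. Section 3 applies the method to small networks, and Section 4 concludes. Appendix A contains the entire proof of the theorem.

[^1]: Our comparisons and numbering refer to the September 2020 working paper. We have not consulted the proofs in its later revisions or in the published version.

## 2 Main Results

Inequalities, absolute values, logarithms, and exponentials of arrays are taken entry by entry. We quote one standard fact, a form of Gelfand's formula (Horn and Johnson, 2013, Section 5.6). For any square matrix $\mathbf A$,

$$\|\mathbf A^n\|=O(q^n)\quad\text{for every } q>\rho(\mathbf A). \tag{2}$$

We begin with two equivalences. Both directions of each are used.

**Lemma 1.** *(a) Given real numbers $t_1,\dots,t_N$, there are $p_1,\dots,p_N>0$ with $\sum_j p_jt_j=0$ if and only if the $t_j$ are all zero or include both a positive and a negative number.*

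*(b) A nonnegative square matrix $\mathbf A$ has $\rho(\mathbf A)>1$ if and only if some nonzero vector $z\ge0$ satisfies*

$$z_h<(\mathbf Az)_h\quad\text{whenever } z_h>0. \tag{3}$$

*Proof.* See Appendix A.1. □

Part (b) is the fragment of the classical Collatz–Wielandt characterization that we need. It does not require $\mathbf A$ to be irreducible.

### 2.1 Main Theorem

The indices $i,j\in\{1,\dots,N\}$ denote agents, and $h,k\in\{1,\dots,H\}$ denote types of interaction. A matrix $x\in\mathbb R^{N\times H}_{++}$ has rows $x_j$ and columns $x_{.h}$. Write (1) as $x=T(x)$. Define the elasticities, and a vector $d(x,x')\in\mathbb R^H_+$ of distances, by

$$\epsilon_{ijh,jk}(x_j)=\frac{\partial\ln f_{ijh}(x_j)}{\partial\ln x_{jk}},\qquad d(x,x')_h=\max_i|\ln x_{ih}-\ln x'_{ih}|.$$

The *constant elasticity case* is

$$f_{ijh}(x_j)=K_{ijh}\prod_k x_{jk}^{\alpha_{hk}},\qquad K_{ijh}>0,\quad \alpha_{hk}\in\mathbb R,\quad \mathbf A_{hk}=|\alpha_{hk}|. \tag{4}$$

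**Theorem 1** (AAL, with $2H$ in place of $2H+1$). *Let $\mathbf A$ satisfy $|\epsilon_{ijh,jk}(x_j)|\le\mathbf A_{hk}$ for all $i,j,h,k$ and all $x_j\in\mathbb R^H_{++}$.*

*(i) If $\rho(\mathbf A)<1$, then (1) has exactly one solution $x^*$. From every positive $x$, the iterates $T^n(x)$ converge to it at rate $\rho(\mathbf A)$, in the sense that*

$$d(T^n(x),x^*)\le\mathbf A^n d(x,x^*)=O(q^n)\quad\text{for every } q>\rho(\mathbf A).$$

*(ii) Suppose $\rho(\mathbf A)=1$.*

*a. If the elasticity bound is everywhere strict whenever $\mathbf A_{hk}\ne0$, then (1) has at most one solution.*

*b. In case (4), any two solutions $x,x'$ are column-wise proportional: for each $h$ there is $c_h>0$ with $x'_{.h}=c_hx_{.h}$.*

*(iii) Let exponents $\alpha_{hk}$ be given, with $\mathbf A=(|\alpha_{hk}|)$ and $\rho(\mathbf A)>1$, and let $N\ge2H$. Then the coefficients $K_{ijh}>0$ in (4) can be chosen so that (1) has two solutions that are not column-wise proportional.*

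*Proof.* See Appendix A.2. □

Parts (ii) and (iii) are one argument run in opposite directions. In part (ii), Lemma 1(a) turns two solutions into a vector $z$ satisfying (3), and Lemma 1(b) forces $z=0$. In part (iii), Lemma 1(b) supplies a nonzero $z$, and Lemma 1(a) turns it into two solutions. Part (i) follows by iterating the same comparison.

### 2.2 Remarks

The first two remarks concern the statement, and the third concerns the proof.

**Remark 1. *(Rate of Convergence)*** As in AAL's proof, the error in part (i) is controlled by $\mathbf A^n$. The bound cannot in general be replaced by $O(\rho(\mathbf A)^n)$. For the system $x_{11}=x_{11}^{1/2}x_{12}$, $x_{12}=x_{12}^{1/2}$, started with $x_{12}\neq 1$, the error has order $n2^{-n}$.

**Remark 2. *(Scope)*** Part (ii) does not assert existence, which fails for $x=2x$. In part (iii), $\mathbf A$ is the matrix of absolute exponents, as in AAL's proof. An arbitrary upper bound would not do, since all the exponents could then be zero.

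**Remark 3. *(Strict Inequality)*** For part (ii.b), AAL (2020) measure a column $u$ of log differences by $\min_s\max_j|u_j+s|$. They obtain a strict inequality by asserting that, when this value is positive, some $|u_j+s|$ lies below it at the optimal $s$. That assertion fails for $u=(1,-1)$, although their conclusion is correct. We use the range $\max_ju_j-\min_ju_j$, for which no such step is needed.

## 3 Applications

We apply the method to two questions about small networks. Neither is needed for Theorem 1.

### 3.1 A Two-Location Network

Take $H=1$, $N=2$, $\alpha_{11}=2$, and $z=\ln2$. The construction in part (iii) returns

$$x_1=\tfrac7{15}x_1^2+\tfrac8{15}x_2^2,\qquad x_2=\tfrac1{15}x_1^2+\tfrac{14}{15}x_2^2,$$

which is solved by both $(1,1)$ and $(2,\tfrac12)$.

### 3.2 Networks with Few Agents

For particular exponents, fewer than $2H$ agents may be enough for multiplicity. As a bound valid for all exponents, however, $2H$ is best possible.

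**Proposition 1.** *For every $H$ there are exponents with $\rho\big((|\alpha_{hk}|)\big)>1$ such that, for all $N<2H$ and all $K_{ijh}>0$ in (4), any two solutions of (1) are column-wise proportional.*

*Proof.* See Appendix B. □

## 4 Conclusion

AAL's theorem follows from comparing a ratio of sums with the ratios of its terms. Under constant elasticities, this comparison is the only restriction on the ratio of two equilibria that holds for every network. This explains why one spectral radius governs both uniqueness and its failure. Conditions that go beyond that threshold must use further information, such as the coefficients of the network or its size.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* (a) Necessity is clear, and if all the $t_j$ vanish then any weights work. Otherwise, let $P>0$ be the sum of the positive $t_j$ and $-Q<0$ the sum of the negative ones. Take $p_j=Q$ where $t_j>0$ and $p_j=P$ elsewhere. Then $\sum_jp_jt_j=QP-PQ=0$.

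(b) Suppose $\mathbf A\zeta=\lambda\zeta$ for a nonzero complex vector $\zeta$, with $|\lambda|>1$. Then $z=|\zeta|$ satisfies $\mathbf Az\ge|\mathbf A\zeta|=|\lambda|z$, and hence (3). Conversely, (3) gives $\mathbf Az\ge cz$ for some $c>1$. Then $\mathbf A^nz\ge c^nz$ for all $n$, so $\rho(\mathbf A)\ge c$ by (2). □

### A.2 Proof of Theorem 1

*Proof.* For positive $x,x'$, put

$$u=\ln x-\ln x',\qquad v=\ln T(x)-\ln T(x'),\qquad w_{ijh}=\ln f_{ijh}(x_j)-\ln f_{ijh}(x'_j).$$

Then $\sum_jf_{ijh}(x'_j)\,(e^{w_{ijh}}-e^{v_{ih}})=T(x)_{ih}-T(x)_{ih}=0$. By Lemma 1(a),

$$\min_jw_{ijh}\le v_{ih}\le\max_jw_{ijh},\quad\text{both strictly unless } w_{ijh}\text{ is constant in } j. \tag{5}$$

The mean value theorem, applied to $t\mapsto\ln f_{ijh}(\exp(\ln x'_j+tu_j))$ on $[0,1]$, gives a point $\xi_{ijh}\in\mathbb R^H_{++}$ with

$$w_{ijh}=\sum_k\epsilon_{ijh,jk}(\xi_{ijh})\,u_{jk}. \tag{6}$$

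**Part (i):** By (5) and (6), $d(T(x),T(x'))\le\mathbf A\,d(x,x')$. Hence

$$d(T^n(x),T^n(x'))\le\mathbf A^nd(x,x'). \tag{7}$$

Take $x'=T(x)$. By (2), the increments of $\ln T^n(x)$ are absolutely summable, so $T^n(x)$ has a positive limit $x^*$. By continuity, $T(x^*)=x^*$. Now take $x'=x^*$ in (7). This gives the stated bound for every starting point $x$. If $x$ is itself a solution, letting $n\to\infty$ gives $x=x^*$.

**Part (ii):** Let $x,x'$ be solutions, so that $v=u$. In each case we define a vector $z\ge0$ whose vanishing is the desired conclusion. By Lemma 1(b), it suffices to verify (3).

**(ii.a)** Let $z_h=\max_i|u_{ih}|$. If $z_h>0$, then (5) and (6) give $i,j$ with

$$0<z_h\le|w_{ijh}|\le\sum_k|\epsilon_{ijh,jk}(\xi_{ijh})|\,z_k<(\mathbf Az)_h.$$

The last inequality is strict because some term of the sum is positive, and for that term $z_k>0$ and $\mathbf A_{hk}\ne0$.

**(ii.b)** Let $z_h=\max_iu_{ih}-\min_iu_{ih}$. Here $w_{ijh}=\sum_k\alpha_{hk}u_{jk}$ does not depend on $i$, so we write it as $w_{jh}$. If $z_h>0$, then (5) shows that $w_{jh}$ is not constant in $j$. So (5) is strict for every $i$, and

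$$z_h<\max_{j,j'}(w_{jh}-w_{j'h})=\max_{j,j'}\sum_k\alpha_{hk}(u_{jk}-u_{j'k})\le(\mathbf Az)_h.$$

**Part (iii):** Take $z$ from Lemma 1(b), and choose signs $\sigma_{hk}=\pm1$ with $\alpha_{hk}\sigma_{hk}=\mathbf A_{hk}$. Define $u\in\mathbb R^{N\times H}$ by

$$u_{hk}=\sigma_{hk}z_k,\qquad u_{H+h,k}=-\sigma_{hk}z_k\qquad(1\le h,k\le H),$$

with any remaining rows zero. Put $w_{jh}=\sum_k\alpha_{hk}u_{jk}$, and fix $i,h$. We have $|u_{ih}|\le z_h$, while $w_{jh}$ has maximum $(\mathbf Az)_h$ at $j=h$ and minimum $-(\mathbf Az)_h$ at $j=H+h$.

By (3), either $z_h<(\mathbf Az)_h$ or both sides are zero. So the numbers $t_j=e^{w_{jh}}-e^{u_{ih}}$ take both signs or are all zero. Let $K_{ijh}>0$ be the weights from Lemma 1(a), divided by their sum. Then

$$\sum_jK_{ijh}=1,\qquad\sum_jK_{ijh}\prod_k(e^{u_{jk}})^{\alpha_{hk}}=e^{u_{ih}}.$$

Thus the matrix of ones and the matrix $e^u$ both solve (1). They are not column-wise proportional, because $u_{1k}=-u_{H+1,k}\ne0$ for any $k$ with $z_k>0$. □

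## B Proof of Proposition 1

*Proof.* Let $\gamma=1+1/(2H^2)$. Let $s_h\in\{\pm1\}^H$ have its first $h$ entries equal to $1$ and the rest equal to $-1$, and put $\alpha_{hk}=\gamma s_{hk}/H$. Every entry of $\mathbf A$ is $\gamma/H$, so $\rho(\mathbf A)=\gamma>1$.

Given two solutions, define $u$ and $z$ as in part (ii.b). Put $Z=\sum_hz_h$ and $M(s)=\max_j s\cdot u_j$. By (5),

$$z_h\le\frac\gamma H\big(M(s_h)+M(-s_h)\big). \tag{8}$$

Adding a constant to a column of $u$ changes neither side, so we may assume that $|u_{jk}|\le z_k/2$ for all $j,k$. Then $M(\pm s_h)\le Z/2$, and hence $z_h\le\gamma Z/H$ for every $h$.

The $2H$ vectors $\pm s_h$ are distinct. Since $N<2H$, two of them, say $s$ and $s'$, share a maximizer $j$. They differ in some coordinate $k$, so

$$M(s)+M(s')=(s+s')\cdot u_j\le Z-z_k.$$

Summing (8) over $h$ now gives $Z\le(\gamma/H)(HZ-z_k)$. Therefore $z_k\le H(\gamma-1)Z=Z/(2H)$. Adding the bounds on the other $H-1$ coordinates gives

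$$Z\le\Big(\frac1{2H}+\frac{(H-1)\gamma}H\Big)Z=\Big(1-\frac1{2H}+\frac{H-1}{2H^3}\Big)Z.$$

The last factor is less than one. So $Z=0$, and the two solutions are column-wise proportional. □
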